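\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}
\title{Approximability of URLLC Admission Control\\ with a Few Missing Resource Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary SNR model of Ultra Reliable Low Latency Communications (URLLC), each user demands up to $d$ active resource blocks, and efficient admission control can guarantee only a $\Theta(1/d)$ fraction of the optimum. We determine how far this improves if every admitted user may fall short of its demand by $s$ blocks. For unit utilities, every fixed $s\ge1$ and every sufficiently large fixed $d$, the best polynomial-time ratio is $(2s+\Theta(\sqrt s))/d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Specifically, we rule out the ratio $(2s+6\sqrt s+8)/d$, and we give a deterministic algorithm with ratio $(2s+\sqrt s/2000)/d$. Under the same assumption, the best ratio for arbitrary utilities is $(2+o(1))s/d$ as $s$ and $d/s$ both grow, and a simple local search attains it.
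\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

A congested URLLC scheduler must choose whom to serve. Destounis and Paschos \cite{DP} formalized this choice in the \emph{binary SNR model}, where each \emph{Resource Block} (RB) is either active or useless for a given user, and user $k$ needs $d_k\le d$ active RBs. They showed that a feasible set of users is easy to schedule, while a large feasible set is hard to find. For unit utilities, their GREEDY algorithm has ratio $1/(d+1)$, and ratios beyond order $(\log d)^2/d$ are hard under the Unique Games Conjecture.

Their hard instances are brittle. Two users conflict over a single RB, and losing that RB disqualifies a user altogether. When $d$ is large, one RB carries little of the packet, and a small link margin can cover its loss. We therefore ask: \emph{how much can an efficient scheduler gain if each user tolerates $s$ missing RBs?}

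Known results leave a wide gap. GREEDY with demands lowered by $s$ has ratio $(s+1)/(d+1)$. In the other direction, cloning each element $2s+1$ times in the hardest known set packing instances \cite{HM,Hu} excludes ratios above roughly $(8s+4)/d$. We close this factor of eight, and we also find the order of the next term. All hardness statements below assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\begin{itemize}
\item For every $s\ge1$ and all sufficiently large $d$, no polynomial-time algorithm has ratio $(2s+6\sqrt s+8)/d$, even for unit utilities (Theorem~\ref{th:hard}).
\item For arbitrary utilities, local search has ratio arbitrarily close to $2s/(d+2s)$ (Proposition~\ref{pr:ls}). This is asymptotically optimal as $s\to\infty$ and $d/s\to\infty$, at any rates (Corollary~\ref{co:first}).
\item The square-root term in the lower bound cannot be removed. For unit utilities and fixed $s\ge1$ and $d\ge16s^4$, a deterministic polynomial-time algorithm has ratio $(2s+\sqrt s/2000)/d$ (Theorem~\ref{th:sqrt}).
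\end{itemize}
The constants of the square-root terms are not optimized. The last algorithm serves to locate the threshold and is far too slow for a real scheduler.

\subsection{Related Work}

For $s=0$ and fixed $d$, the problem contains $d$-set packing and reduces to $(d+1)$-set packing. Hardness of order $1/d$ for set packing was proved by Lee, Svensson and Thiery \cite{LST} and sharpened by Minzer and Zheng \cite{MZ}. Hajiaghayi and Mittal \cite{HM} and Hu et al.\ \cite{Hu} recently showed that the best ratio is $(4+o(1))/d$. These reductions only need to force one collision, whereas ours must force many lost RBs per user.

The closest relaxation is the bicriteria set packing problem of Davies, Guruswami and Ren \cite{DGR}, in which chosen sets may drop some elements. Under the promise of a perfect packing, they prove hardness for some constant fractions of lost sets and lost elements. They also give an algorithm that keeps a small fraction of each set. Golovin \cite{Gol} gave an algorithm of the latter kind for max-min allocation. When $s$ is a small fixed fraction of a very large $d$, the coefficient $2$ can be anticipated from Feige's coverage bound \cite{Fei}. That bound does not address fixed $s$ and growing $d$.

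Our reduction borrows the affine plane gadget of \cite{LST} and the random sparsification of \cite{LM,LST}. The new difficulty is that many lines through one point collide pairwise but lose few RBs. The simple local search combines the switching argument of Lov\'asz \cite{Lov} with the squared weights of Berman \cite{Ber}. Our rounding lemma uses a quadratic program in the style of Motzkin and Straus \cite{MS}; see \cite{CH} for related bounds on subgraphs of bounded degree, and \cite{HM} for another quadratic potential for packing. The idea of gaining a square root from local fluctuations goes back to Shearer \cite{She}, who needs a triangle-free graph. Our conflict graphs are arbitrary, and we obtain the required near-independence from local optimality.

\section{System Model}

\subsection{Binary SNR Model with Shortfall}

There are $K$ users. User $k$ has a set $A_k$ of active RBs, a demand $d_k\le\min\{d,|A_k|\}$ and a utility $w_k\ge0$.

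\begin{definition}[Shortfall]
A set $M$ of users is \emph{$s$-feasible} if its members can be given pairwise disjoint sets of active RBs, with at least $d_k-s$ RBs for user $k$.
\end{definition}

By Hall's theorem, $M$ is $s$-feasible exactly when
\begin{equation}\label{eq:hall}
\Big|\bigcup_{k\in T}A_k\Big|\ge\sum_{k\in T}(d_k-s)\quad\text{for all }T\subseteq M,
\end{equation}
and a schedule can then be computed by maximum flow.

Let $\OPT$ be the largest utility of a $0$-feasible set, which is the optimum studied in \cite{DP}. An algorithm has \emph{shortfall $s$ and ratio $\rho$} if it returns an $s$-feasible set of utility at least $\rho\,\OPT$ (with probability $2/3$, if it is randomized). Our question is:
\begin{center}
\emph{Q: which ratios are achievable in polynomial time\\ with shortfall $s$?}
\end{center}
Equivalently, the true demands are $d_k-s$, the algorithm meets them exactly, and the benchmark must give every admitted user $s$ spare RBs. Throughout, $s\ge1$ is an integer and $\tau=2s$.

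\subsection{Requests and a Feasibility Test}

A \emph{request} $u$ is a user $k$ together with a bundle $B_u\subseteq A_k$ of $d_k$ RBs. The set $\Omega$ of all requests has polynomial size for fixed $d$. Define the \emph{conflict}
\[
a(u,v)=\begin{cases}\tau+1,&\text{same user},\\ \min\{|B_u\cap B_v|,\tau+1\},&\text{otherwise}.\end{cases}
\]
In particular $a(u,u)=\tau+1$. For any function $f$ of two requests, we write $f(u,X)=\sum_{v\in X}f(u,v)$.

\begin{lemma}\label{le:charge}
Let $Z\subseteq\Omega$. Suppose there are charges $\chi(u,v)\ge0$, for distinct $u,v\in Z$, such that
\[
\chi(u,v)+\chi(v,u)\ge2a(u,v),\qquad \chi(u,Z\setminus u)\le\tau .
\]
Then the requests of $Z$ belong to distinct users, and each can be given all but at most $s$ RBs of its bundle, with no RB used twice.
\end{lemma}
\begin{IEEEproof}
For $T\subseteq Z$, the conflicts of the unordered pairs in $T$ sum to at most $s|T|$. Taking $|T|=2$ gives $a(u,v)\le\tau$, so the users are distinct and $a(u,v)=|B_u\cap B_v|$. Inclusion--exclusion now gives $|\bigcup_{u\in T}B_u|\ge\sum_{u\in T}(|B_u|-s)$, and Hall's theorem applies.
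\end{IEEEproof}

\section{Complexity of Admission Control with Shortfall}

Define
\[
\kappa_s=\min_{\ell\ge3}\frac{\ell^2\,(2s+\ell-2)}{(\ell-2)^2},
\]
where $\ell$ ranges over the integers. With $n=\ell-2$, the fraction equals $2s+n+8s/n+4+8s/n^2+4/n$. The choice $n=\lceil\sqrt{8s}\,\rceil$ shows that
\[
\kappa_s<2s+6\sqrt s+8 .
\]
The choice $\ell=6$ shows that $\kappa_s<8s+4$ for every $s\ge2$.

\begin{theorem}\label{th:hard}
Fix $s\ge1$ and $\eta>0$, and let $d$ be a sufficiently large constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has shortfall $s$ and ratio $(\kappa_s+\eta)/d$ in the binary SNR model. This holds even for unit utilities and equal demands.
\end{theorem}

We reduce from constraint satisfaction. An \emph{$\ell$-CSP} has variables over a finite alphabet and a set $E$ of constraints. Constraint $e$ involves $\ell$ distinct variables and accepts a set $\Phi_e$ of label tuples. The \emph{value} is the largest fraction of constraints satisfied by one labeling.

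\begin{theorem}[{Minzer and Zheng \cite[Th.~1.4]{MZ}}]\label{th:mz}
For every $\ell\ge3$, every $\epsilon>0$ and every sufficiently large alphabet size $q$, it is NP-hard to distinguish $\ell$-CSPs of value at least $1-\epsilon$ (``yes'') from those of value at most $q^{-(\ell-1-\epsilon)}$ (``no'').
\end{theorem}

\subsection{The Reduction}

Let $\ell$ attain $\kappa_s$, fix $0<\epsilon\le1/(4\ell)$, and put
\[
h=\ell-2-2\epsilon,\qquad t=\lceil2s/\epsilon\rceil .
\]
Let $q$ be the largest prime with $\ell q+2s+1\le d$. For large $d$, the prime number theorem gives $q\ge(1-\epsilon)d/\ell$. Take an $\ell$-CSP over $\Fq$.

A variable $v$ that occurs in $\deg v$ constraints gets $\deg v$ \emph{cells}, so there are $N=\ell|E|$ cells. Each constraint gets $q_0=\lfloor(1-\epsilon)q\rfloor$ \emph{copies}. We make the following independent random choices.
\begin{enumerate}
\item Each copy picks a uniform cell of each of its $\ell$ variables. The copies in a cell receive \emph{slots} $1,2,\dots$ in a fixed order. A copy is discarded if one of its slots exceeds $q$.
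\item For each cell $c$ and each $\alpha\in\Fq$, we pick a uniform bijection $\pi_{c,\alpha}:\{1,\dots,q\}\to\Fq$.
\end{enumerate}

Each cell owns $q^2$ RBs, identified with the plane $\Fq^2$. Each copy owns $2s+1$ private RBs. There is one user for each surviving copy of a constraint $e$ and each $(\alpha_1,\dots,\alpha_\ell)\in\Phi_e$. Its active RBs are the private RBs of the copy and one line in each of the copy's cells. If the $i$th cell is $c$ and the slot there is $j$, this line has slope $\alpha_i$ and intercept $\pi_{c,\alpha_i}(j)$. The user has utility $1$ and demands all of its $\ell q+2s+1$ active RBs. The instance has polynomial size.

\begin{lemma}\label{le:yes}
In the ``yes'' case, for large $q$, we have $\OPT\ge(1-4\epsilon)qN/\ell$ with probability at least $0.9$.
\end{lemma}
\begin{IEEEproof}
Fix a copy and one of its cells. The number of other copies in that cell is binomial with mean at most $(1-\epsilon)q$. By Chebyshev's inequality it reaches $q$ with probability at most $1/(\epsilon^2q)$. Hence, by Markov's inequality, at most an $\epsilon$ fraction of the copies is discarded, with probability at least $0.9$.

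Take a labeling of value at least $1-\epsilon$. For each surviving copy of a satisfied constraint, admit the user that agrees with the labeling. The lines used in any cell are distinct and parallel, so these users are $0$-feasible. There are at least $(1-2\epsilon)q_0|E|\ge(1-4\epsilon)qN/\ell$ of them.
\end{IEEEproof}

\subsection{Soundness}

Let $M$ be a set of users from distinct copies. In a cell $c$ they use distinct lines, whose number we denote by $n_c$. Lines are in \emph{general position} if no two are parallel and no three share a point. Let $g_c$ be the size of a largest subfamily in general position, and call one such subfamily the \emph{basis} of $c$.

\begin{lemma}\label{le:geo}
If $M$ is $s$-feasible, then its users come from distinct copies, and
\begin{equation}\label{eq:geo}
\sum_c n_c(g_c-1)\le2s|M| .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Two users of one copy share $2s+1$ private RBs, so one of them would miss more than $s$ RBs.

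The basis of $c$ covers $g_cq-g_c(g_c-1)/2$ points. Any other line crosses at least $g_c-1$ basis lines, in at least $(g_c-1)/2$ distinct points. So the $n_c$ lines cover at most $n_cq-n_c(g_c-1)/2$ points. Sum over the cells and apply \eqref{eq:hall} with $T=M$.
\end{IEEEproof}

Bases stay small only if many lines are parallel or concurrent. The next lemma controls both possibilities at once. A line through a prescribed point has $q$ possible slopes, but each is available with probability only $1/q$. Concurrency is therefore worth no more than a uniformly random label.

\begin{lemma}\label{le:no}
In the ``no'' case, for large $q$, the following holds with probability at least $0.9$. Every set $M$ of at least $\epsilon N$ users from distinct copies, with $g_c\le t$ in all cells, satisfies $\sum_cg_c\ge h|M|$.
\end{lemma}
\begin{IEEEproof}
Fix an integer $U\ge\epsilon N$. A \emph{witness} consists of:
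\begin{itemize}
\item lists $L_c\subseteq\Fq$ with $|L_c|\le t$ and $\sum_c|L_c|\le hU$;
\item a set of $U$ copies and, for each of them, a choice of its $\ell$ cells and of an accepted tuple, which specifies the cells and slopes of $\ell U$ lines;
\item a marking of these lines, with exactly one marked line in cell $c$ for each slope in $L_c$, and no others.
\end{itemize}
A line in $c$ is \emph{unlisted} if its slope is not in $L_c$. The witness \emph{occurs} if its copies pick the stated cells and survive, and every unlisted line passes through a crossing of two marked lines of its cell.

A set $M$ of size $U$ that violates the lemma yields a witness that occurs. Indeed, mark the bases and list their slopes. By maximality, every other line is parallel to a basis line or passes through a crossing of two basis lines.

We now bound the probability that a given witness occurs. The cell choices contribute a factor $1/\deg v$ for each line in a cell of variable $v$. Condition on step 1 and on all $\pi_{c,\alpha}$ with $\alpha\in L_c$. This fixes the marked lines, which have at most $t^2$ crossings per cell. For $\alpha\notin L_c$, at most $t^2$ intercepts put a line of slope $\alpha$ through a crossing. If $r$ lines in $c$ have slope $\alpha$, their slots are distinct, so $\pi_{c,\alpha}$ maps all of them to such intercepts with probability at most $(t^2/q)^r$. The bijections are independent. Thus each unlisted line contributes a further factor $t^2/q$.

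Fix the lists and define
\[
\omega_v(\alpha)=\frac1{\deg v}\sum_{c\text{ cell of }v}\Big(\mathbf 1\{\alpha\in L_c\}+\frac{t^2}{q}\Big).
\]
The expected number of witnesses with these lists that occur is at most $2^{\ell U}\mu^U/U!$, where
\[
\mu=q_0\sum_{e=(v_1,\dots,v_\ell)\in E}\ \sum_{(\alpha_1,\dots,\alpha_\ell)\in\Phi_e}\ \prod_{i=1}^{\ell}\omega_{v_i}(\alpha_i).
\]
Label each variable $v$ independently, with probabilities proportional to $\omega_v$. Since $\sum_\alpha\omega_v(\alpha)\le2t^2$, this labeling satisfies at least $\mu/(q_0(2t^2)^\ell)$ constraints in expectation. In the ``no'' case it follows that
\[
\mu\le q\,(2t^2)^\ell\,|E|\,q^{-(\ell-1-\epsilon)}\le(2t^2)^\ell Nq^{-h-\epsilon}.
\]

There are at most $(t+1)^Nq^{hU}$ systems of lists. Using $N\le U/\epsilon$ and $U!\ge(U/3)^U$, some witness of size $U$ occurs with probability at most
\[
\Big((t+1)^{1/\epsilon}\,(4t^2)^\ell\,\frac3\epsilon\,q^{-\epsilon}\Big)^U .
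\]
For large $q$, the sum over all $U\ge1$ is below $0.1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:hard}]
Consider the ``no'' case, assume the conclusion of Lemma~\ref{le:no}, and let $M_0$ be $s$-feasible. Delete every user that has a line in a cell with $g_c>t$. By \eqref{eq:geo}, at most $2s|M_0|/t\le\epsilon|M_0|$ users are deleted. The remaining set $M$ is $s$-feasible. Its own values $g_c$, which we use from now on, are all at most $t$.

Put $g=\sum_cg_c$. If $|M|\ge\epsilon N$, then $g\ge h|M|$. The Cauchy--Schwarz inequality and \eqref{eq:geo} give
\[
\frac{g^2}N-g\le\sum_cg_c(g_c-1)\le2s|M|\le\frac{2sg}h .
\]
Hence $g\le N(1+2s/h)$ and $|M|\le N(h+2s)/h^2$. The last bound also holds if $|M|<\epsilon N$, because $\epsilon\le1/h$.

So every $s$-feasible set has at most $N(h+2s)/((1-\epsilon)h^2)$ users. The quotient of this number and the bound of Lemma~\ref{le:yes} is at most
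\[
\frac{\ell^2(h+2s)}{h^2(1-\epsilon)^2(1-4\epsilon)}\cdot\frac1d ,
\]
which is below $(\kappa_s+\eta)/d$ for small $\epsilon$. An algorithm with that ratio would thus decide the problem of Theorem~\ref{th:mz} with bounded error.
\end{IEEEproof}

\section{Approximate Admission Control by Local Search}

When two bundles collide on an RB, only one of the two users has to give it up. Sharing these losses doubles the guarantee of GREEDY.

\begin{proposition}\label{pr:ls}
In the binary SNR model, with $s$ and $d$ part of the input, there are polynomial-time algorithms with shortfall $s$ and the following ratios: $(2s+1)/(d+2s+1)$ for unit utilities, and $(1-\epsilon)\,2s/(d+2s)$ for arbitrary utilities and any fixed $\epsilon>0$.
\end{proposition}
\begin{IEEEproof}
We may assume $s<\max_kd_k$, since otherwise all users can be admitted. Maintain a set $Z$ of users, initially empty, with a bundle $B_l$ for each $l\in Z$. The \emph{price} of a bundle $B$ for user $k$ is $\sum_{l\in Z\setminus k}w_l|B\cap B_l|$. Prices are additive over RBs, so a cheapest bundle is found by sorting. The bundles of an optimal schedule are disjoint, so their prices sum to at most $d\,w(Z)$.

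For unit utilities, insert a user that has a bundle of price at most $\tau$, and evict a user whose bundle has price at least $\tau+1$. Each move raises $(\tau+\frac12)|Z|-\sum_{\{k,l\}\subseteq Z}|B_k\cap B_l|$ by at least $\frac12$, so there are $O(sK)$ moves. At the end, Lemma~\ref{le:charge} applies with $\chi=a$. Every bundle of a rejected user has price at least $\tau+1$, so $\OPT\le|Z|+d|Z|/(\tau+1)$.

For arbitrary utilities, round them down to multiples of $\epsilon\max_kw_k/K$, drop the zeros and rescale. This loses at most $\epsilon\,\OPT$ and leaves positive integers of size at most $K/\epsilon$. Insert user $k$ at a price below $\tau w_k$, and evict it at a price above $\tau w_k$. Each move raises the polynomially bounded integer
\[
\tau\sum_{k\in Z}w_k^2-\sum_{\{k,l\}\subseteq Z}w_kw_l|B_k\cap B_l| .
\]
At the end, Lemma~\ref{le:charge} applies with $\chi(k,l)=|B_k\cap B_l|\,w_l/w_k$, because $w_l/w_k+w_k/w_l\ge2$. Every bundle of a rejected user $k$ has price at least $\tau w_k$. So the rounded optimum is at most $w(Z)+d\,w(Z)/\tau$.
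\end{IEEEproof}

\begin{corollary}\label{co:first}
For every $\eta>0$ there is $C$ such that the following holds in the binary SNR model for all fixed $s\ge C$ and $d\ge Cs$. With shortfall $s$, the ratio $(2-\eta)s/d$ is achievable in polynomial time for arbitrary utilities. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $(2+\eta)s/d$ is not, even for unit utilities.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Proposition~\ref{pr:ls}. For the second, fix $s_0$ with $\kappa_{s_0}+1\le(2+\eta/2)s_0$. Put $b=\lceil s/s_0\rceil$ and $d_0=\lfloor d/b\rfloor$. Given an instance with demands at most $d_0$, replace each RB by $b$ clones and multiply the demands by $b$. By \eqref{eq:hall}, $\OPT$ is unchanged, and every $s$-feasible set of the new instance is $s_0$-feasible in the old one. For large $C$, Theorem~\ref{th:hard} therefore excludes the ratio $(\kappa_{s_0}+1)/d_0$, which is at most $(2+\eta)s/d$.
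\end{IEEEproof}

\section{Gaining the Square-Root Term}

\begin{theorem}\label{th:sqrt}
Fix $s\ge1$ and $d\ge16s^4$. In the binary SNR model with unit utilities, there is a deterministic polynomial-time algorithm with shortfall $s$ and ratio $(2s+\sqrt s/2000)/d$.
\end{theorem}

For $s<10^6$ this follows from Proposition~\ref{pr:ls}, whose ratio is at least $(2s+\frac12)/d$ because $d\ge(2s+1)(4s+1)$. In the rest of this section $s\ge10^6$, and
\[
D=d+\tau+1\ge\tau^4,\qquad\gamma=\sqrt\tau/200 .
\]
Let $O\subseteq\Omega$ be an optimal schedule, with $m=\OPT\ge1$ requests. Distinct members of $O$ have conflict $0$, and $a(v,O)\le D$ for every $v\in\Omega$. Our goal is to admit $(\tau+\gamma)m/D$ users.

We first compute a local optimum $S$ under large exchanges. If $S$ misses the goal, then typical optimal requests have few common neighbors in $S$, and a linear program finds a fractional schedule with the same property. We keep a random part $G$ of $S$ and tilt the fractional schedule towards requests that conflict little with $G$. The tilts are nearly uncorrelated, so they create few new conflicts. Finally we round.

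\subsection{Local Search with Large Exchanges}

Let
\[
\phi(u,v)=a(u,v)+\frac{3\,a(u,v)^2}{4\tau}.
\]
The quadratic term will pay for a variance in \eqref{eq:inv}. Starting from $S=\emptyset$, repeatedly increase
\[
\tau|S|-\sum_{\{u,v\}\subseteq S,\ u\ne v}\phi(u,v)
\]
by deleting at most $2\tau$ requests and then inserting at most $2\tau^2+1$. This quantity is a multiple of $1/(4\tau)$ and is at most $\tau|\Omega|$, so the search ends in polynomial time.

\begin{lemma}\label{le:local}
The final set $S$ has the following properties.
\begin{enumerate}
\item[(a)] $\phi(i,S\setminus i)\le\tau$ for all $i\in S$.
\item[(b)] If $X\subseteq S$ and $|X|\le2\tau$, then at most $\tau|X|$ requests $o\in O$ satisfy $\phi(o,S\setminus X)\le\tau-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If (a) fails, deleting $i$ is an improvement. The requests in (b) lie outside $S\setminus X$, since $\phi(o,o)>\tau$. If there were $\tau|X|+1$ of them, deleting $X$ would lose at most $\tau|X|$, and inserting them would gain at least $1$ each.
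\end{IEEEproof}

By (a) and Lemma~\ref{le:charge}, the users of $S$ are distinct and $s$-feasible. By (b) with $X=\emptyset$, the set $S$ is nonempty. For $u\in\Omega$, define
\begin{gather*}
x_u=a(u,S)-\tau+1,\qquad\tau_u=\tau-9x_u,\\
\Gamma(u)=\{i\in S:a(u,i)>0\}.
\end{gather*}
Call $u$ \emph{regular} if $\max_{i\in S}a(u,i)\le4x_u$. Let $P$ be the set of regular requests with $\tau_u\ge1$. For $u\in P$ we have $0\le x_u<\tau/9$, and hence
\begin{equation}\label{eq:pool}
|\Gamma(u)|\le a(u,S)\le\frac{10\tau}9,\qquad\sum_{i\in S}a(u,i)^2\le\frac{40}9\tau x_u .
\end{equation}
Also $P\cap S=\emptyset$, because $a(u,u)=\tau+1$. For $v\in P$, the \emph{exceptional set} of $v$ is
\[
E_v=\{u\in P:|\Gamma(u)\cap\Gamma(v)|\ge5x_u\}.
\]
Consider the following linear system in variables $z_u\ge0$, $u\in P$:
\begin{equation}\label{eq:lp}
\begin{gathered}
\sum_uz_u\le m,\qquad\sum_ux_uz_u\le(\gamma+2)m,\\
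\sum_u\tau_uz_u\ge(\tau-9\gamma-19)m,\\
\sum_ua(v,u)z_u\le D\quad(v\in\Omega),\\
\sum_{u\in E_v}z_u\le2\tau^2\quad(v\in P).
\end{gathered}
\end{equation}

\begin{lemma}\label{le:lp}
If $|S|<(\tau+\gamma)m/D$, then $|S|\ge(\tau-2)m/D$ and \eqref{eq:lp} is feasible.
\end{lemma}
\begin{IEEEproof}
Let $o\in O$ be irregular, and let $i$ attain $b=\max_{j\in S}a(o,j)$. Then $a(o,S\setminus i)=\tau-1+x_o-b<\tau-1-3b/4$, so
\[
\phi(o,S\setminus i)\le a(o,S\setminus i)\Big(1+\frac{3b}{4\tau}\Big)<\tau-1 .
\]
By Lemma~\ref{le:local}(b) with $X=\{i\}$, the number of irregular members of $O$ is at most $\tau|S|\le2\tau^2m/D\le m/\tau$. The set $O'$ of regular members therefore satisfies
\[
(\tau-2)m+\sum_{o\in O'}x_o\le\sum_{o\in O'}a(o,S)\le D|S|<(\tau+\gamma)m .
\]
Since $x_o\ge0$ on $O'$, this gives the bound on $|S|$. It also gives $\sum_{O'}x_o\le(\gamma+2)m$, and so $\sum_{O'}\tau_o\ge(\tau-9\gamma-19)m$.

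Let $z$ be the indicator vector of $O\cap P$. Members of $O'\setminus P$ have $\tau_o\le0$, so only the last family of constraints remains to be checked. If $o\in O\cap E_v$, then \eqref{eq:pool} gives
\[
\phi(o,S\setminus\Gamma(v))\le\tau-1+x_o+\tfrac{10}3x_o-5x_o\le\tau-1 .
\]
Lemma~\ref{le:local}(b) with $X=\Gamma(v)$ yields $|O\cap E_v|\le2\tau^2$.
\end{IEEEproof}

\subsection{Completing a Partial Schedule}

Split $S$ into two parts, and move single requests across as long as this increases the $\phi$-weight of the cut. Let $S_1$ be the larger part. By Lemma~\ref{le:local}(a),
\begin{equation}\label{eq:half}
|S_1|\ge|S|/2,\qquad\phi(i,S_1\setminus i)\le\tau/2\quad(i\in S_1).
\end{equation}
Given $G\subseteq S_1$, let $p_i=\tau-a(i,G\setminus i)\ge\tau/2$ be the charge that $i\in S_1$ can still absorb. For $u,v\in P$ and $y\in\mathbb R_{\ge0}^P$, put
\begin{align*}
C(u,v)&=a(u,v)+\sum_{i\in G}\frac{a(u,i)\,a(v,i)}{p_i},\\
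F_G(y)&=2\sum_u\tau_uy_u-\sum_{u,v}C(u,v)y_uy_v .
\end{align*}
Double sums run over ordered pairs and include the diagonal. By \eqref{eq:pool},
\begin{equation}\label{eq:self}
\sum_{i\in G}\frac{a(u,i)^2}{p_i}\le9x_u,\qquad\tau+1\le C(u,u)\le2\tau .
\end{equation}

\begin{lemma}\label{le:round}
Given $G\subseteq S_1$ and a rational $y\ge0$, one can find in polynomial time a set $Z\subseteq P$ such that $|Z|\ge F_G(y)/(\tau+1)$ and $G\cup Z$ satisfies the hypothesis of Lemma~\ref{le:charge}.
\end{lemma}
\begin{IEEEproof}
We may assume $F_G(y)\ge0$, since otherwise we replace $y$ by $0$.

\emph{Making $y$ nearly stationary.} Write $r_u=\tau_u-(Cy)_u$, and let $\nu=1/(3\tau)$ and $\delta=\nu/(2\tau)$. While possible, increase by $\delta$ a coordinate with $r_u>\nu$, or decrease by $\min\{\delta,y_u\}$ a positive coordinate with $r_u<-\nu$. A step of length $\delta'\le\delta$ raises $F_G$ by $2\delta'|r_u|-\delta'^2C(u,u)\ge\delta'\nu$. Each coordinate takes at most one step shorter than $\delta$, and $F_G\le\tau|P|$ by \eqref{eq:self}. So after polynomially many steps, $|r_u|\le\nu$ on the support $Y$ of $y$.

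\emph{Choosing $Z$.} By single insertions and deletions, find $Z\subseteq Y$ that locally maximizes
\[
\sum_{u\in Z}\tau_u-\sum_{\{u,v\}\subseteq Z,\ u\ne v}C(u,v).
\]
All values are multiples of the constant $1/\tau!$, so this takes polynomial time. Then $C(u,Z\setminus u)\le\tau_u$ for $u\in Z$. Moreover, $C(u,Z)\ge\tau_u$ for every $u\in Y$. For $u\notin Z$ this is local optimality, and for $u\in Z$ it follows from $C(u,u)>\tau$. Multiplying by $y_u$ and summing,
\[
\sum_u\tau_uy_u\le\sum_{v\in Z}(Cy)_v\le(\tau+\nu)|Z| .
\]
Since $\tau_u\ge1$, we obtain
\begin{align*}
F_G(y)=\sum_u(\tau_u+r_u)y_u&\le(1+\nu)(\tau+\nu)|Z|\\
&\le(\tau+1)|Z| .
\end{align*}

\emph{Charges.} Use $\chi=a$ within $G$ and within $Z$. For $i\in G$ and $u\in Z$, put $n_i=a(i,Z)$ and
\begin{align*}
\chi(u,i)&=a(u,i)\,n_i/p_i,\\
\chi(i,u)&=a(u,i)\max\{0,\,2-n_i/p_i\}.
\end{align*}
These two charges sum to at least $2a(u,i)$. Since $n_i(2-n_i/p_i)\le p_i$, the total charge of $i$ is at most $a(i,G\setminus i)+p_i=\tau$. The total charge of $u$ is
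\[
C(u,Z\setminus u)+\sum_{i\in G}\frac{a(u,i)^2}{p_i}\le\tau_u+9x_u=\tau ,
\]
as required.
\end{IEEEproof}

\subsection{Tilting the Fractional Schedule}

\begin{lemma}\label{le:tilt}
Suppose $|S|\ge(\tau-2)m/D$, and let $z$ be a rational solution of \eqref{eq:lp}. In deterministic polynomial time one can find $G\subseteq S_1$ and a rational $y\ge0$ with
\[
|G|+\frac{F_G(y)}\tau\ge\Big(\tau+\frac{\sqrt\tau}{15}-55\Big)\frac mD .
\]
\end{lemma}
\begin{IEEEproof}
Let $\xi_i$, $i\in S_1$, be independent uniform signs, and let $\lambda=1/\lceil\sqrt\tau\,\rceil$. Set $G=\{i:\xi_i=1\}$ and
\[
t_u=\prod_{i\in\Gamma(u)\cap S_1}(1-\lambda\xi_i),\qquad y_u=\frac{3\tau}{4D}\,z_ut_u .
\]
We prove the inequality in expectation. Each term of $|G|+F_G(y)/\tau$ depends on $O(\tau)$ signs, so the method of conditional expectations then finds suitable signs.

\emph{Correlations.} We have $\E t_u=1$ and $\E[t_ut_v]\le J(u,v)$, where $J(u,v)=(1+\lambda^2)^{|\Gamma(u)\cap\Gamma(v)|}$. Since $\lambda^2\le1/\tau$ and $e^x\le1+2x$ on $[0,10/9]$,
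\begin{equation}\label{eq:J}
J(u,v)\le1+\frac{10x_u}\tau+3\cdot\mathbf 1\{u\in E_v\}.
\end{equation}

\emph{Spare charge.} Fix $i\in S_1$ and write $p_i=\bar p-\Delta$, where
\[
\bar p=\tau-\tfrac12a(i,S_1\setminus i),\qquad\Delta=\tfrac12\sum_{j\in S_1\setminus i}a(i,j)\xi_j .
\]
By \eqref{eq:half}, $\bar p\ge3\tau/4$ and $|\Delta|\le\bar p/3$. Let $V=\sum_{j\in S_1\setminus i}a(i,j)^2=4\,\E\Delta^2$. As $\Delta$ is symmetric,
\begin{align}
\E\frac1{p_i}&=\frac1{\bar p}\,\E\frac1{1-\Delta^2/\bar p^2}\le\frac1{\bar p}\Big(1+\frac{9V}{32\bar p^2}\Big)\notag\\
&\le\frac1{\bar p-3V/(8\tau)}=\frac1{\tau-\phi(i,S_1\setminus i)/2}\le\frac4{3\tau}.\label{eq:inv}
\end{align}
Now let $i\in\Gamma(u)\cap\Gamma(v)$ and condition on $\xi_i=1$. Then $t_ut_v$ is a nonincreasing function of the other signs, with mean at most $(1-\lambda)^2J(u,v)$, while $1/p_i$ is nondecreasing. By Harris's inequality \cite{Har}, oppositely monotone functions of independent signs have nonpositive covariance. Hence
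\begin{equation}\label{eq:harris}
\E\Big[\mathbf 1\{i\in G\}\frac{t_ut_v}{p_i}\Big]\le\frac2{3\tau}(1-\lambda)^2J(u,v).
\end{equation}

\emph{Quadratic terms.} From \eqref{eq:lp}, \eqref{eq:J} and $D\ge\tau^4$,
\begin{align*}
Q_1&:=\sum_{u,v}z_uz_v\,a(u,v)J(u,v)\\
&\le Dm+\frac{10(\gamma+2)}\tau Dm+6\tau^2(\tau+1)m\\
&\le(\tau+10\gamma+27)\,Dm/\tau .
\end{align*}
By \eqref{eq:pool} and Cauchy--Schwarz, $\sum_{i\in S}a(u,i)a(v,i)\le\tau^2/2$ for all $u,v\in P$. The three terms of \eqref{eq:J} similarly give
\begin{align*}
Q_2&:=\sum_{i\in S_1}\sum_{u,v}z_uz_v\,a(u,i)a(v,i)J(u,v)\\
&\le D^2|S_1|+\tfrac{100}9(\gamma+2)Dm+3\tau^4m\\
&\le D^2|S_1|+(12\gamma+27)Dm .
\end{align*}

\emph{Total.} Using \eqref{eq:harris}, the expectation of $|G|+F_G(y)/\tau$ is at least
\begin{align*}
&\frac{|S_1|}2+\frac{3(\tau-9\gamma-19)m}{2D}-\frac{9\tau Q_1}{16D^2}-\frac{3(1-\lambda)^2Q_2}{8D^2}\\
&\ge|S_1|\Big(\frac12-\frac38(1-\lambda)^2\Big)+\Big(\frac{15\tau}{16}-24\gamma-54\Big)\frac mD .
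\end{align*}
We have $(1-\lambda)^2\le1-\lambda$, $|S_1|\ge(\tau-2)m/(2D)$ and $(\tau-2)\lambda\ge\sqrt\tau-2$. So the first summand is at least
\[
\frac{(\tau-2)(1+3\lambda)}{16}\cdot\frac mD\ge\frac{\tau+3\sqrt\tau-8}{16}\cdot\frac mD .
\]
The claim follows because $\frac3{16}-\frac{24}{200}>\frac1{15}$.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Admission control with shortfall $s\ge10^6$}
\label{alg:main}
\begin{algorithmic}
\STATE Compute the local optimum $S$, and then $P$ and $S_1$.
\FOR{$m=1,\dots,K$}
\IF{$|S|\ge(\tau-2)m/D$ and \eqref{eq:lp} has a solution $z$}
\STATE Compute $G$ and $y$ by Lemma~\ref{le:tilt}.
\STATE Compute $Z$ by Lemma~\ref{le:round} and record $G\cup Z$.
\ENDIF
\ENDFOR
\STATE Schedule the largest among $S$ and the recorded sets.
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sqrt}]
Algorithm~\ref{alg:main} runs in polynomial time, and by Lemma~\ref{le:charge} its output is $s$-feasible. Let $m=\OPT$ and suppose $|S|<(\tau+\gamma)m/D$. By Lemmas \ref{le:lp}--\ref{le:tilt}, the algorithm records a set of size
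\begin{align*}
|G|+|Z|&\ge\frac\tau{\tau+1}\Big(|G|+\frac{F_G(y)}\tau\Big)\\
&\ge\Big(\tau+\frac{\sqrt\tau}{15}-57\Big)\frac mD\ge(\tau+\gamma)\frac mD ,
\end{align*}
where the last step uses $\sqrt\tau\ge1400$. So the ratio is always at least $(\tau+\gamma)/D$. This is at least $(\tau+\gamma-1)/d$ because $d\ge\tau^4$, and $\gamma-1\ge\sqrt s/200$ because $s\ge10^6$.
\end{IEEEproof}

\section{Admission Control in Continuous SNR}

In the continuous SNR model of \cite{DP}, a set of RBs serves a user if its finite-blocklength error probability meets the user's target. Call a bundle \emph{$s$-robust} for a user if it serves that user after the removal of any $s$ or fewer RBs.

\begin{corollary}
Fix $s\ge1$ and $d$, and assume that one can test in polynomial time whether a set of RBs serves a user. Take as benchmark the best schedule in which every admitted user has an $s$-robust bundle of at most $d$ RBs. Then the ratios of Proposition~\ref{pr:ls} are achievable in polynomial time by schedules that meet the target of every admitted user. For unit utilities and $d\ge16s^4$, so is the ratio of Theorem~\ref{th:sqrt}.
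\end{corollary}
\begin{IEEEproof}
Let $\Omega$ consist of all pairs of a user and an $s$-robust bundle of at most $d$ RBs. The proofs of both results use only this size bound and the ability to search $\Omega$, which has polynomial size. By Lemma~\ref{le:charge}, each admitted user keeps all but at most $s$ RBs of its bundle, and is therefore served.
\end{IEEEproof}

\section{Conclusion}

For unit utilities and large $d$ in the binary SNR model, tolerating $s$ missing RBs per user moves the approximation threshold to $(2s+\Theta(\sqrt s))/d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, no fixed margin removes the $1/d$ decay identified in \cite{DP}, and a constant ratio requires a margin proportional to $d$. Two questions remain open: the constant in front of $\sqrt s$, and whether the square-root gain extends to arbitrary utilities.

\end{document}
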